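# The Density Threshold for Approximation Schemes for the Nearest Codeword Problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** Call a system of linear equations mod 2 on $n$ variables, with $k$ variables per equation, *$t$-dense* if every variable occurs in $\Omega(n^{t-1})$ times as many equations as any $t$ variables share. Such a system may have only $O(n^t)$ equations. For every fixed $k\ge2$ we give a deterministic polynomial time approximation scheme (PTAS) for the Nearest Codeword problem on $t$-dense instances when $t>k/2$. Assuming the Exponential Time Hypothesis, we show that there is no PTAS when $t=k/2$, and no polynomial time constant factor approximation when $t<k/2$.

## 1 Introduction

In the $k$-ary Nearest Codeword problem, MIN-E$k$-LIN2, we are given linear equations mod 2 with exactly $k$ variables each, and we look for an assignment that leaves as few of them unsatisfied as possible. For $k\ge3$ it is NP-hard to approximate within any constant factor [H01].

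Bazgan, Fernandez de la Vega and Karpinski [BFK02], [BFK03] showed that the problem has a PTAS if each of the $n$ variables occurs in $\Omega(n^{k-1})$ equations. Their method builds on the exhaustive sampling of [AKK95]. Karpinski and Schudy [KS09] reduced the running time to linear and extended the result to all *fragile* constraints. These schemes need order $n^k$ equations, and we ask how much of this density is necessary.

The number of constraints alone does not lead far. For maximization problems with $n^{k-1+\gamma}$ constraints, [FLP16] gives a scheme with running time about $2^{n^{1-\gamma}}$, and shows this to be essentially optimal under the Exponential Time Hypothesis (ETH). Much sparser maximization instances can be handled if the hypergraph of the constraints has no dense spots [CCF10], is a high-dimensional expander [AJT19], or is random [DT23].

We impose only a condition on degrees. Let $\Delta_t$ be the largest number of equations that share $t$ variables. An instance is *$(t,\delta)$-dense* if every variable occurs in at least $\delta n^{t-1}\Delta_t$ equations. The dense instances of [BFK02] are the case $t=k$. An instance whose equations lie on the blocks of a $t$-design is $(t,\Omega(1))$-dense, whatever its right-hand sides.

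We determine, under ETH, for which $k$ and $t$ there is a PTAS.

| Range | $(t,\delta)$-dense MIN-E$k$-LIN2, for fixed $k\ge 2$ |
|---|---|
| $t>k/2$ | has a deterministic PTAS for every $\delta>0$ (Theorem 1) |
| $t=k/2$ | has no PTAS for $\delta=1/(12k^t)$, under ETH (Theorem 2) |
| $t<k/2$ | has no polynomial time constant factor approximation for $\delta=1/(12k^t)$, under ETH (Theorem 2) |

So $n^{\lfloor k/2\rfloor+1}$ evenly spread equations suffice in the worst case. For instance, MIN-E3-LIN2 has a PTAS on every Steiner triple system and every Latin square, which have $O(n^2)$ equations. These hypergraphs can be far from quasirandom: in the addition table of $\mathbb F_2^r$ every subgroup spans a subsquare. In contrast, MIN-E4-LIN2 has no PTAS on 2-dense instances, under ETH. We also show that for $2\le t\le k-2$ the exponent of the running time must depend on the accuracy, again under ETH (Theorem 3). This is unlike the case $t=k$ of [KS09].

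The sampler of [BFK02] examines equations with $k-1$ variables in a small random sample, and a sparse instance typically has none. We instead sample a matrix for each variable, and approximate the average of these matrices in operator norm. The matrices have bounded norm when the other $k-1$ variables of an equation can be split into two groups of size less than $t$. This is the condition $t>k/2$.

Enumerating a net in operator norm and then solving a semidefinite program is an idea of Brandão and Harrow [BH15], who used it for quasi-polynomial algorithms on quantum states. The matrix expander Chernoff bound [GLSS18] makes our net polynomial in size. The passage from additive to relative error follows [BFK02] and [KS09].

For the lower bounds we construct a proof system with $k$ linear queries, any $t$ of which are nearly uniform and independent. Queries are masked by Reed–Solomon codewords, as in [BF90], and the threshold $k=2t$ comes from the same degree count as the honest majority threshold of [BGW88]. We use self-correction in the style of [BLR93] and [AKKLR05], and a device from [GLRSW24] for checking linear relations between long vectors. The delicate case is $k=2t$, where no query is left over for decoding. There we store the witness in varying bases, so that a uniformly random query reads a uniformly random bit of it.

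Section 2 contains the definitions and the results we quote. Section 3 describes the scheme and Section 4 proves it correct. Section 5 proves the lower bounds, and Section 6 gives extensions.

## 2 Preliminaries

**Instances.** An instance is a multiset of $m\ge1$ equations on $n$ variables, each with $k$ distinct variables. Section 6.2 shows that the lower bounds also hold without repeated equations. We write $\mathrm{cost}(a)$ for the number of equations that an assignment $a$ leaves unsatisfied, and $\mathrm{opt}$ for the minimum cost. A PTAS finds, for each fixed $\varepsilon>0$, an assignment of cost at most $(1+\varepsilon)\,\mathrm{opt}$ in polynomial time.

**Density.** Let $\Delta_j$ be the maximum, over sets of $j$ variables, of the number of equations containing the set. Let $\Delta_{\min}$ be the least number of occurrences of a variable. For $1\le t\le k$, the instance is *$(t,\delta)$-dense* if
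$$\Delta_{\min}\ge\delta n^{t-1}\Delta_t .$$
We have $\Delta_j\le n^{t-j}\Delta_t$ for $j\le t$, and $n\Delta_{\min}\le km\le n\Delta_1$. Hence a $(t,\delta)$-dense instance satisfies
$$\Delta_j\le\frac{\Delta_{\min}}{\delta n^{j-1}}\le\frac{km}{\delta n^j}\quad(1\le j\le t),\qquad km\le\frac{n\Delta_{\min}}{\delta}.\tag{1}$$

**Sampling.** The norm of a matrix is its operator norm.

**Fact 1** ([GLSS18, Theorem 1.3]). *Given $n,N$ and $0<\eta<1$, let $s=O(\eta^{-2}\log 2N)$ be large enough. There is a family of $n2^{O(s)}$ sequences in $[n]^s$, constructible in time polynomial in its size, with the following property. If $G_1,\dots,G_n$ are symmetric $N\times N$ matrices of norm at most 1 and with sum 0, then some sequence $(v_1,\dots,v_s)$ of the family has $\|\frac1s\sum_jG_{v_j}\|\le\eta$.*

**Hardness.** ETH says that 3SAT on $N$ variables needs time $2^{\gamma N}$ for some $\gamma>0$. For a system $Ax=b$ of $K$ linear equations mod 2, of any arity, the error vectors $Ax+b$ form an affine subspace $\mathcal A\subseteq\mathbb F_2^K$. Let $w(\mathcal A)$ be its minimum Hamming weight.

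**Fact 2** ([BHI+24, Theorem 6.3]; see [GLZ26, Corollary 2.12]). *Under ETH there are constants $0<\alpha_0<\alpha_1$ and $\gamma>0$ such that $w(\mathcal A)\le\alpha_0K$ cannot be distinguished from $w(\mathcal A)>\alpha_1K$ in time $2^{\gamma K}$.*

**Fact 3** ([MR10]). *3SAT of size $N$ reduces in polynomial time to distinguishing $w(\mathcal A)=o(K)$ from $w(\mathcal A)\ge(\frac12-o(1))K$, where $K=N^{1+o(1)}$.*

By the sparsification lemma [IPZ01], ETH excludes time $2^{O(K^\gamma)}$ for the problem of Fact 3, for every $\gamma<1$.

## 3 Instances with $t>k/2$ have a PTAS

Fix $k\ge2$, $k/2<t\le k$ and $\delta>0$. Note that $t\ge2$.

We allow the variables to range over a fixed domain $[q]$, and the constraints to be any fragile ones. A constraint is *fragile* [KS09] if, whenever it is satisfied, changing any one of its variables violates it. Linear equations mod 2 are fragile. Constants in Sections 3 and 4 may depend on $k,q,\delta$.

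Order the variables of each constraint $e$ as $v_1(e),\dots,v_k(e)$. For $b\in[q]^k$, let $\phi_e(b)$ be 1 if $b$ violates $e$, and 0 otherwise.

A *fractional assignment* $x=(x_{v,b})$ gives each variable $v$ a probability distribution on $[q]$. Ordinary assignments are the special case of point masses. Define
$$T(x^1,\dots,x^k)=\sum_e\sum_{b\in[q]^k}\phi_e(b)\prod_{i=1}^kx^i_{v_i(e),b_i}.$$
Then $T(x,\dots,x)$ is the expected cost when the variables are drawn independently from $x$.

### 3.1 The sampler

**Lemma 1.** *One can compute in polynomial time symmetric matrices $B_{v,b}$, for $v\in[n]$ and $b\in[q]$, of order $n^{O(1)}$ and norm at most $L=kq^{(k-1)/2}/\delta$, with the following property. Put*
$$M(x)=\frac1n\sum_{v,b}x_{v,b}B_{v,b}.$$
*If the arguments of $T$ are fractional assignments, and one of them is changed from $x$ to $x'$, then $T$ changes by at most $m\|M(x)-M(x')\|$.*

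**Proof:** Fix a position $i$. Since $k-1\le2(t-1)$, the other positions can be split into sets $I,J$ of size at most $t-1$.

We define a matrix $B^i_{v,b}$ with rows indexed by $([n]\times[q])^I$ and columns by $([n]\times[q])^J$. A row and a column, together with $(v_i,b_i)=(v,b)$, specify variables $v_1,\dots,v_k$ and values $b_1,\dots,b_k$. The entry is $n^{(k+1)/2}/m$ times the sum of $\phi_e(b_1,\dots,b_k)$ over the constraints $e$ on the ordered tuple $(v_1,\dots,v_k)$.

A row fixes $|I|+1\le t$ variables. By (1), every row sum is at most
$$\frac{n^{(k+1)/2}}m\,q^{|J|}\Delta_{|I|+1}\le\frac k\delta\,q^{|J|}\,n^{(k-1)/2-|I|}.$$
The column sums obey the same bound with $I$ and $J$ exchanged. The norm is at most the geometric mean of the two bounds, which is $L$.

Let $M^i(x)=\frac1n\sum x_{v,b}B^i_{v,b}$. Then
$$T(x^1,\dots,x^k)=m\,n^{-(k-1)/2}\Big(\bigotimes_{j\in I}x^j\Big)^{\!\top}M^i(x^i)\Big(\bigotimes_{j\in J}x^j\Big).$$
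A fractional assignment has Euclidean norm at most $\sqrt n$. So a change in position $i$ changes $T$ by at most $m\|M^i(x)-M^i(x')\|$. Finally, let $B_{v,b}$ be the direct sum over $i$ of the matrices
$$\begin{pmatrix}0&B^i_{v,b}\\(B^i_{v,b})^\top&0\end{pmatrix}.\qquad\square$$

**Lemma 2.** *For $0<\eta<1$ one can compute, in time $m^{O(1)}n^{O(1/\eta^2)}$, a list $\mathcal L_\eta$ of fractional assignments such that every assignment $a$ has some $x\in\mathcal L_\eta$ with $\|M(x)-M(a)\|\le\eta$.*

**Proof:** Take the family of Fact 1 for accuracy $\eta/(6L)$, so that $s=O(\eta^{-2}\log n)$. For each of its sequences $(v_1,\dots,v_s)$ and each $(b_1,\dots,b_s)\in[q]^s$, form
$$\widehat M=\frac1s\sum_jB_{v_j,b_j}.$$
Minimizing $\|M(x)-\widehat M\|$ over fractional assignments is a semidefinite program over a product of simplices. Solve it within $\eta/3$ and put the solution in the list.

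Given $a$, apply Fact 1 to $G_v=(B_{v,a_v}-M(a))/(2L)$. For some sequence, and the values $b_j=a_{v_j}$, we get $\|\widehat M-M(a)\|\le\eta/3$. The corresponding $x$ has $\|M(x)-\widehat M\|\le2\eta/3$. $\square$

### 3.2 The algorithm

Let $\mathrm{cost}_v(x,b)$ be the expected number of violated constraints containing $v$, when $v$ is set to $b$ and the other variables are drawn independently from $x$.

**Input:** A $(t,\delta)$-dense instance and $0<\varepsilon<1$.

1. Put $\alpha=\varepsilon\delta^2/(48k)$ and $\eta=\varepsilon\alpha/k$. Compute $\mathcal L_\eta$.
2. For each $x\in\mathcal L_\eta$, compute two assignments.
   - **Rounding A.** By the method of conditional expectations, find an assignment of cost at most $T(x,\dots,x)$.
   - **Rounding B.** Give each variable $v$ a value $y_v$ that minimizes $\mathrm{cost}_v(x,y_v)$.
3. Output the cheapest assignment found.

## 4 Proof of the correctness of the scheme

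Let $a$ be an optimal assignment, and let $x\in\mathcal L_\eta$ satisfy $\|M(x)-M(a)\|\le\eta$.

**Lemma 3.** *If $\mathrm{opt}\ge\alpha m$, then Rounding A of $x$ has cost at most $(1+\varepsilon)\,\mathrm{opt}$.*

**Proof:** Replace $a$ by $x$ in the arguments of $T$ one at a time. Lemma 1 gives $T(x,\dots,x)\le\mathrm{opt}+k\eta m=\mathrm{opt}+\varepsilon\alpha m$. $\square$

When the optimum is small, $x$ is close to $a$, and this gives an estimate for every variable at once. Put $\lambda=4\alpha\Delta_{\min}/\delta^2$, and note that $\lambda\le\Delta_{\min}/4$.

**Lemma 4.** *If $\mathrm{opt}<\alpha m$, then $|\mathrm{cost}_v(x,b)-\mathrm{cost}_v(a,b)|\le\lambda$ for all $v$ and $b$.*

**Proof:** By fragility,
$$\mathrm{cost}_v(a,b)+\mathrm{cost}_v(a,a_v)\ge\Delta_{\min}\qquad(b\ne a_v).\tag{2}$$
Since $a$ is optimal, the first term is at least the second, so it is at least $\Delta_{\min}/2$.

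Let $\rho=\sum_v(1-x_{v,a_v})$. Summing over the $k$ positions in which $x$ can be placed, and using Lemma 1,
$$\frac{\Delta_{\min}}2\rho\le\sum_{v,b}x_{v,b}\,\mathrm{cost}_v(a,b)=\sum_{i=1}^kT(a,\dots,x,\dots,a)\le k(\mathrm{opt}+\eta m)\le2k\alpha m.$$
By (1), $\rho\le4\alpha n/\delta$.

A variable $u\ne v$ shares at most $\Delta_2$ constraints with $v$, and it differs from $a_u$ with probability $1-x_{u,a_u}$. So the difference in the statement is at most $\Delta_2\rho$. This is at most $\lambda$, because $\Delta_2\le\Delta_{\min}/(\delta n)$. $\square$

**Theorem 1.** *Fix $k\ge2$, $k/2<t\le k$ and $\delta>0$. Then $(t,\delta)$-dense MIN-E$k$-LIN2 has a deterministic PTAS with running time $m^{O(1)}n^{O(1/\varepsilon^4)}$. The same holds for fragile $k$-ary constraints over any fixed finite domain.*

**Proof:** The running time follows from Lemma 2. By Lemma 3 we may assume $\mathrm{opt}<\alpha m$.

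Let $y$ be Rounding B of $x$, and let $S=\{v:y_v\ne a_v\}$. For $v\in S$, Lemma 4 gives
$$\mathrm{cost}_v(a,y_v)-\mathrm{cost}_v(a,a_v)\le2\lambda.\tag{3}$$
With (2), this gives $\mathrm{cost}_v(a,a_v)\ge\Delta_{\min}/4$. Since $\sum_v\mathrm{cost}_v(a,a_v)=k\,\mathrm{opt}$, we obtain
$$|S|\le\frac{4k\,\mathrm{opt}}{\Delta_{\min}}\le\frac{4\alpha n}\delta,\qquad\text{and hence}\qquad\Delta_2|S|\le\lambda.$$

Compare $\mathrm{cost}(y)-\mathrm{cost}(a)$ with the sum over $S$ of the left side of (3). A constraint with at most one variable in $S$ contributes equally to both. A constraint with $j\ge2$ variables in $S$ contributes at most $j\le j(j-1)$ more to the first. The sum of $j(j-1)$ over all constraints is at most $\Delta_2|S|^2$. Therefore
$$\mathrm{cost}(y)-\mathrm{opt}\le2\lambda|S|+\Delta_2|S|^2\le3\lambda|S|\le\frac{48k\alpha}{\delta^2}\,\mathrm{opt}=\varepsilon\,\mathrm{opt}.\qquad\square$$

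## 5 Instances with $t\le k/2$ have no PTAS

We start from an affine subspace $\mathcal A\subseteq\mathbb F_2^K$. We express $w(\mathcal A)$ by equations on a bilinear form whose dimensions are much smaller than $K$. We then simulate these by linear equations on the table of values of the form.

### 5.1 Bilinear equations

A *bilinear equation* $(\mathbf u,\mathbf a,b)$ asks that $Y(\mathbf u,\mathbf a)=b$, where $Y$ is an unknown bilinear form on $\mathbb F_2^\ell\times\mathbb F_2^{\ell'}$. We identify $Y$ with its matrix.

Let $c$ be even and $cd\ge2K$, and put $\omega=w(\mathcal A)/(cd)$. For each $s\in[d]$ choose a basis $u_{s,1},\dots,u_{s,c}$ of $\mathbb F_2^c$. The *array* of a $c\times d$ matrix $X$ consists of the bits $u_{s,r}^\top Xe_s$. It determines $X$.

Assign the $K$ coordinates to distinct pairs $(s,r)$ with $r\le c/2$. Let $\mathcal X$ be the set of matrices whose array is a vector of $\mathcal A$ padded with zeros. For $X\in\mathcal X$, each column of the array has at most $c/2$ ones.

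The set $\mathcal X$ is an affine subspace, so it is defined by $cd$ linear equations. We can write these as one identity of $c\times d$ matrices,
$$\sum_{j=1}^{c^2}A_jXM_j=H,\tag{4}$$
where the $A_j$ are the $c\times c$ matrix units and the $M_j$ are $d\times d$ matrices.

Take $\ell=c+d$ and $\ell'=d+c^3$. Write $\mathbf u=(u,v)$ and $\mathbf a=(a,a_1,\dots,a_{c^2})$, with $u,a_j\in\mathbb F_2^c$ and $v,a\in\mathbb F_2^d$. We use two families of equations.

- **Hard equations.** Choose $u,w\in\mathbb F_2^c$, $v\in\mathbb F_2^d$ and $\lambda\in\mathbb F_2^{c^2}$ uniformly. Put
$$\mathbf u=(u,v),\qquad a=\sum_j\lambda_jM_jv,\qquad a_j=\lambda_ju+A_j^\top w,\qquad b=w^\top Hv.$$
- **Soft equations.** Choose $s$, $r$ and $v$ uniformly. Put $\mathbf u=(u_{s,r},v)$, $\mathbf a=(e_s,0,\dots,0)$ and $b=0$.

**Lemma 5.** *(i) Some form satisfies all hard equations and fails a fraction $\omega$ of the soft ones.*

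*(ii) Suppose that $Y$ fails less than $1/8$ of the hard equations. Let $\omega_s$ be the fraction that it fails among the soft equations with a given $s$. Then every $\omega_s$ is at most $1/2$, and the mean of the $\omega_s$ is at least $\omega$.*

**Proof:** Every form can be written as
$$Y(\mathbf u,\mathbf a)=u^\top Xa+\sum_ja_j^\top R_jv+v^\top Pa+\sum_ju^\top Q_ja_j.$$
For (i), take $X\in\mathcal X$ with an array of minimum weight, $R_j=XM_j$, $P=0$ and $Q_j=0$.

For (ii), the quantity $Y(\mathbf u,\mathbf a)+b$ of a hard equation is a polynomial of degree at most 3 in $(u,v,w,\lambda)$. A nonzero function of degree at most 3 equals 1 on at least $1/8$ of the points. So this one vanishes identically.

The $Q$-terms do not involve $v$, and setting $v=0$ shows that their sum vanishes. The $P$-term does not involve $u$ or $w$, and setting $u=w=0$ shows that it vanishes too. Now $w=0$ and $\lambda=e_j$ give $R_j=XM_j$, and $\lambda=0$ gives (4). Hence $X\in\mathcal X$.

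On a soft equation, $Y$ takes the value $u_{s,r}^\top Xe_s+v^\top Pe_s$. If $Pe_s=0$, then $\omega_s$ is the density of ones in column $s$ of the array, which is at most $1/2$. Otherwise $\omega_s=1/2$. In both cases $\omega_s$ is at least that density. $\square$

### 5.2 The basic equations

Fix a field $F$ of characteristic 2 with distinct elements $\xi_0,\dots,\xi_k$. Let $\mathrm{Tr}:F\to\mathbb F_2$ be the trace, applied coordinatewise to vectors, and fix $\theta\in F$ with $\mathrm{Tr}\,\theta=1$.

Let $2\le h\le k-2$. Let $C\subseteq F^k$ be the Reed–Solomon code of polynomials of degree less than $h$, evaluated at $\xi_1,\dots,\xi_k$. Any $h$ coordinates of a word of $C$ can be prescribed freely. So can any $k-h$ coordinates of a word of the dual code $C^\perp$.

Put $U=F^\ell$ and $Z=F^{\ell'}$. Our instance has a Boolean variable $f(y,z)$ for each point $(y,z)\in U\times Z$, so $n=|U||Z|$. A *basic equation* is
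$$\sum_{i=1}^kf(y_i,z_i)=0,$$
where $(y_i)\in C\otimes U$ and $(z_i)\in C^\perp\otimes Z$ are uniform and independent. For any form $Y$, duality shows that
$$f_Y(y,z)=\mathrm{Tr}(y^\top Yz)$$
satisfies every basic equation.

Write $D_wf(p)=f(p+w)+f(p)$, and regard $U$ and $Z$ as subgroups of $U\times Z$.

**Lemma 6.** *Suppose that $f$ fails a fraction $\tau<1/24$ of the basic equations. Then there is a map $\beta:U\times Z\to\mathbb F_2$, additive in each argument, such that for every $y$ and $z$,*
$$\Pr_p[D_yD_zf(p)\ne\beta(y,z)]\le8\tau.$$
*Moreover, outside a fraction $8\tau$ of the points, $f$ agrees with a function of the form $\beta(y,z)+\psi_1(y)+\psi_2(z)$.*

**Proof:** The $k$-tuples of points in basic equations form a group $G$. Split $\{2,\dots,k-1\}$ into sets $I$ and $J$ of sizes $h-1$ and $k-h-1$. Given $y\in U$, $z\in Z$ and $w\in U\times Z$, we can choose $g,g',g''\in G$ such that:

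- $g_1=y$, and $g$ vanishes on $I$;
- $g'_1=z$, and $g'$ vanishes on $J$;
- $g''_1=w$, and $g''_k=0$.

Take a uniform $p\in G$, and add the eight basic equations obtained by shifting $p$ by the subset sums of $g,g',g''$. The terms in position $i$ sum to $D_{g_i}D_{g'_i}D_{g''_i}f(p_i)$, which is zero for $i\ne1$. Hence $D_yD_zD_wf(p_1)=0$ with probability at least $1-8\tau$.

Averaging over $w$, the values of $D_yD_zf$ at two independent uniform points agree with probability at least $1-8\tau$. So its more frequent value $\beta(y,z)$ has probability at least $1-8\tau$. The identity
$$D_{y+y'}D_zf(p)=D_yD_zf(p)+D_{y'}D_zf(p+y)$$
and the bound $24\tau<1$ show that $\beta$ is additive in $y$. The same argument applies to $z$.

Finally, choose a point $p=(y^\circ,z^\circ)$ at which $D_yD_zf(p)=\beta(y,z)$ for all but a fraction $8\tau$ of the pairs $(y,z)$. For these pairs, $f(y^\circ+y,z^\circ+z)$ equals $\beta(y,z)$ plus a function of $y$ plus a function of $z$. Translating, and using the additivity of $\beta$, gives the last claim. $\square$

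### 5.3 Simulating a bilinear equation

We give two ways of replacing a bilinear equation $(\mathbf u,\mathbf a,b)$ by a random linear equation on $k$ points.

**Pinned simulation.** Let $C^+$ be $C$ extended by evaluation at $\xi_0$. Choose independently and uniformly
$$(y_0,\dots,y_k)\in C^+\otimes U\ \text{ with }y_0=\theta\mathbf u,\qquad(z_0,\dots,z_k)\in(C^+)^\perp\otimes Z\ \text{ with }z_0=\mathbf a.$$
Let $E(\mathbf u,\mathbf a,b)$ be the equation $\sum_{i=1}^kf(y_i,z_i)=b$. The simulation uses one of
$$E(\mathbf u,\mathbf a,b),\quad E(\mathbf u,0,0),\quad E(0,\mathbf a,0),\quad E(0,0,0),$$
each with probability $1/4$. Any $h-1$ of $y_1,\dots,y_k$ are uniform and independent, and so are any $k-h$ of $z_1,\dots,z_k$.

**Shifted simulation.** This is for $k=2t$ and $h=t\ge2$, where pinning would cost too much independence. Choose $(y_i)\in C\otimes U$ uniformly subject to $\mathrm{Tr}(y_1+y_2)=\mathbf u$. Choose $(z_i)\in C^\perp\otimes Z$ uniformly. Use the equation
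$$f(y_1,z_1+\mathbf a)+f(y_2,z_2+\mathbf a)+\sum_{i=3}^kf(y_i,z_i)=b.$$

With this simulation we choose the bases of Section 5.1 as follows. Let $d$ be a multiple of $2^c-1$, and identify $\mathbb F_2^c$ with a field. The bases are the multiples of one fixed basis by the nonzero field elements, each used equally often. Then $u_{s,r}$ is uniform on the nonzero vectors.

Consequently, in both the hard and the soft family, $\mathbf u$ takes each value with at most twice the uniform probability. The same then holds for the word $(y_i)$ in $C\otimes U$. The word $(z_i)$ is independent of $(y_i)$ and of $\mathbf a$. Thus:

> $(*)$ Any $t$ of the $k$ points take any given values with probability at most $2/n^t$. This holds both with and without the shifts by $\mathbf a$.

Put $\sigma=1/4$ for the pinned simulation and $\sigma=1$ for the shifted one. For an assignment $f$, let $\tau$, $\tau_{\rm hard}$ and $\tau_{\rm soft}$ be the probabilities that it fails a basic equation, a simulated hard equation and a simulated soft equation.

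**Lemma 7.** *(i) The assignment $f_Y$ fails the simulation of a bilinear equation with probability $\sigma$ if $Y$ fails that equation, and never otherwise.*

*(ii) If $\tau<1/24$, there is a form $Y$ with the following property. Let $\zeta$ be the fraction of hard equations that $Y$ fails. Then $\tau_{\rm hard}\ge\zeta/4-20k\tau$. If $\zeta<1/8$, then also $\tau_{\rm soft}\ge\sigma\omega-20k\tau$.*

**Proof:** For $f=f_Y$, the left side of $E(\mathbf u,\mathbf a,b)$ is $\mathrm{Tr}(y_0^\top Yz_0)=Y(\mathbf u,\mathbf a)$. The left side of a shifted equation is $\mathrm{Tr}((y_1+y_2)^\top Y\mathbf a)=Y(\mathbf u,\mathbf a)$. This proves (i). For (ii), take $\beta$ from Lemma 6.

*Pinned simulation.* Fix $\gamma\in C^+$ and $\gamma'\in(C^+)^\perp$ with $\gamma_0=\gamma'_0=1$. Define the bilinear form
$$Y(\mathbf u,\mathbf a)=\sum_{i=1}^k\beta(\gamma_i\theta\mathbf u,\gamma'_i\mathbf a).$$
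Let $p_1,\dots,p_k$ be the points of $E(0,0,0)$. Each of them is uniform. Shifting every $p_i$ by $\gamma_i\theta\mathbf u$, by $\gamma'_i\mathbf a$, or by both, produces the other three equations with their correct distributions.

The four left sides sum to $\sum_iD_{\gamma_i\theta\mathbf u}D_{\gamma'_i\mathbf a}f(p_i)$. This equals $Y(\mathbf u,\mathbf a)$ except with probability $8k\tau$. The four right sides sum to $b$. Hence
$$\Pr[f\text{ fails the simulation}]\ge\tfrac14\,\mathbf 1[Y(\mathbf u,\mathbf a)\ne b]-2k\tau.\tag{5}$$
Averaging (5), and using Lemma 5(ii), gives both claims.

*Shifted simulation.* Define $Y(\mathbf u,\mathbf a)=\beta(\theta\mathbf u,\mathbf a)$, and draw a bilinear equation from either family. The left side of its simulation is the left side of a basic equation plus
$$D_{\mathbf a}f(y_1,z_1)+D_{\mathbf a}f(y_2,z_2).$$
That basic equation fails with probability at most $2\tau$. By $(*)$, each of the four displayed points is exceptional for Lemma 6 with probability at most $16\tau$. So, except with probability $66\tau\le20k\tau$, the left side equals
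$$\beta(y_1+y_2,\mathbf a)+D_{\mathbf a}\psi_2(z_1)+D_{\mathbf a}\psi_2(z_2).$$

Given the bilinear equation, $y_1+y_2=\theta\mathbf u+\kappa$, where $\kappa$ is uniform on the kernel of $\mathrm{Tr}$. The last expression is therefore $Y(\mathbf u,\mathbf a)$ plus the noise bit
$$\beta(\kappa,\mathbf a)+D_{\mathbf a}\psi_2(z_1)+D_{\mathbf a}\psi_2(z_2).$$
Here $\kappa,z_1,z_2$ are independent. The first term is either zero or uniform, and the other two are identically distributed. So the noise bit is 1 with a probability $\pi(\mathbf a)\le1/2$ that depends only on $\mathbf a$.

It follows that $\tau_{\rm hard}\ge\zeta/2-66\tau$. Now suppose $\zeta<1/8$. The soft equations with a given $s$ all have the same $\mathbf a$. With noise they fail with probability $(1-\pi)\omega_s+\pi(1-\omega_s)$. This is at least $\omega_s$, because $\omega_s\le1/2$. Averaging over $s$ gives $\tau_{\rm soft}\ge\omega-66\tau$. $\square$

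**Lemma 8.** *For $W=1000k$, the minimum of $W\tau+W\tau_{\rm hard}+\tau_{\rm soft}$ over all $f$ is exactly $\sigma\omega$.*

**Proof:** Lemmas 5(i) and 7(i) give an assignment of this value. For the lower bound we may assume $\tau,\tau_{\rm hard}<1/W$, since $\sigma\omega\le1$. Lemma 7(ii) then gives $\zeta<4(1+20k)/W<1/8$. Hence $\tau_{\rm soft}\ge\sigma\omega-W\tau$. $\square$

### 5.4 The lower bounds

**Theorem 2.** *Assume ETH. Let $1\le t\le k/2$ and $\delta=1/(12k^t)$.*

*(a) If $t=k/2$, there is $\varepsilon>0$ such that $(t,\delta)$-dense MIN-E$k$-LIN2 cannot be approximated within $1+\varepsilon$ in time $m^{o(\log\log m)}$.*

*(b) If $t<k/2$, it cannot be approximated within any constant factor in time $m^{O((\log m)^{1/4})}$.*

**Proof:** Let first $t\ge2$. In case (a) use the shifted simulation with $h=t$. In case (b) use the pinned simulation with $h=t+1$, so that $k-h\ge t$.

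Mix the basic, simulated hard and simulated soft equations in the proportions $W:W:1$, with total weight 1. All random choices range over sets of size $2^{O(c^3+d)}$. So the weights can be realized by multiplicities, with $\log m=O(c^3+d)$.

Discard the equations in which two points coincide. Any two of the $z_i$ are uniform and independent, so the discarded weight is at most $k^2/|Z|$. By Lemma 8, the minimum unsatisfied weight is
$$\frac{\sigma\,w(\mathcal A)}{(2W+1)\,cd}\pm\frac{k^2}{|Z|}.\tag{6}$$

We check the density. In every type of equation, any $t$ positions take given values with probability at most $2/n^t$. So any $t$ variables share weight at most $2k^t/n^t$.

In a basic equation, $y_i+y_j$ is uniform for $i\ne j$. It is also independent of $y_1$, because $C$ contains the constant words. Given the first point, the equation is thus discarded with probability at most $k^2/|U|\le1/2$. So every variable has weight at least $1/(6n)$, and the instance is $(t,\delta)$-dense.

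For (a), let $c=2\lfloor\frac14\log_2K\rfloor$, and let $d$ be the least multiple of $2^c-1$ with $cd\ge2K$. Then $cd=(2+o(1))K$ and $\log m=O(K/\log K)$. Take $1+\varepsilon<\alpha_1/\alpha_0$. By (6), an algorithm as in (a) would solve the problem of Fact 2 in time $2^{o(K)}$.

For (b), let $c=2\lceil K^{1/4}\rceil$ and $d=\lceil2K/c\rceil$. Then $\log m=O(K^{3/4})$. By (6), an algorithm as in (b) would solve the problem of Fact 3 in time $2^{O(K^{15/16})}$.

Now let $t=1$. On general instances, some ratio above 1 is NP-hard for $k=2$, and every constant ratio is NP-hard for $k\ge3$ [H01]. It suffices to make the degrees nearly equal.

Let $d_v$ be the least power of 2 that is at least the degree of $v$, and let $d^*=\max_vd_v$. Replace $v$ by $d_v$ copies. Replace an equation on $v_1,\dots,v_k$ by all its versions on copies, each with multiplicity $(d^*)^k/\prod_id_{v_i}$. Choosing a random copy of each variable shows that the optimum is multiplied by exactly $(d^*)^k$. All degrees now lie between $(d^*)^k/2$ and $(d^*)^k$, so the instance is $(1,1/2)$-dense. $\square$

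## 6 Extensions

### 6.1 Dependence on the accuracy

**Theorem 3.** *Assume ETH. Let $2\le t\le k-2$ and $\delta=1/(12k^t)$. Then $(t,\delta)$-dense MIN-E$k$-LIN2 has no approximation scheme with running time $g(\varepsilon)\,m^{O(1)}$, for any function $g$.*

**Proof:** Start from Fact 2. Fix a large even constant $c$, let $d=\lceil2K/c\rceil$, and use the standard basis in every column in Section 5.1. We use a different bilinear system, with $\ell=c^3$ and $\ell'=2d$.

Divide the matrix $Y$ into $c^2$ blocks $[X_j\mid R_j]$, where $X_j$ and $R_j$ are $c\times d$. Consider the identities
$$X_j=X_1,\qquad R_j=X_jM_j,\qquad\sum_jA_jR_j=H.$$
They imply $X_1\in\mathcal X$, and every $X_1\in\mathcal X$ extends to a solution. They have at most $3c^3$ rows in all, each of the form $\mathbf u^\top YN=\mathbf b^\top$ for a $2d\times d$ matrix $N$.

A hard equation is $(\mathbf u,Nv,\mathbf b^\top v)$, for a random row and a uniform $v\in\mathbb F_2^d$. A matrix that violates an identity fails at least a fraction $1/(6c^3)$ of these. A soft equation asks that a random entry of $X_1$ be zero.

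Use the pinned simulation with $h=2$ and $W=1000kc^3$. If $\tau,\tau_{\rm hard}<1/W$, then (5) gives $\zeta<4(1+20k)/W<1/(6c^3)$, so $X_1\in\mathcal X$. Thus Lemma 8 and (6) hold as before.

Any $k-2\ge t$ of the $z_i$ are uniform and independent. So any $t$ variables share weight at most $k^t/|Z|^t=|U|^t(k/n)^t$, where $|U|$ depends only on $c$ and $k$.

We now pad with contradictory pairs, as in [BFK02]. Add both equations on every set of $k$ variables, with equal weights summing to $|U|^t$. Any $t$ variables then share weight at most $2|U|^t(k/n)^t$, and every variable has weight at least $|U|^tk/n$. So the instance is $(t,\delta)$-dense.

The padding adds exactly $|U|^t/2$ to every cost. Hence a ratio $1+\varepsilon$, with $\varepsilon>0$ independent of $K$, separates the two cases of Fact 2. We have $m=O_c(1)\cdot2^{O(K/c)}$, where the constant in the exponent depends only on $k$. The supposed scheme would take time $O_c(1)\cdot2^{O(K/c)}$, which contradicts Fact 2 for large $c$. $\square$

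### 6.2 Instances without repeated equations

Theorems 2 and 3 remain true if no two equations have the same set of variables.

Choose $r$ with $m<2^r\le2m$, and give the equations distinct nonzero labels in $\mathbb F_2^r$. Let $\mathbb E$ be the field of order $2^{6r}$, and let $\Pi:\mathbb E\to\mathbb F_2^r$ be linear and onto. Replace each variable $v$ by copies $(v,\rho)$ with $\rho\in\mathbb E\setminus\{0\}$. Replace the equation with label $j$ by all its versions on copies $(v_1,\rho_1),\dots,(v_k,\rho_k)$ that satisfy $\Pi(\rho_1\cdots\rho_k)=j$.

No set of variables is used twice, and every equation has the same number of versions. Any $k-1$ of the $\rho_i$ are uniform and independent, so $(t,\delta)$-density is preserved for $t<k$.

Let $\chi$ be a nontrivial additive character of $\mathbb E$, and let $s_1,\dots,s_k$ be $\pm1$-valued functions. Apply Lindsey's lemma on Hadamard matrices to $\rho_1,\rho_2$. It shows that $\chi(\rho_1\cdots\rho_k)\prod_is_i(\rho_i)$ has mean $O(2^{-3r})$ over independent uniform nonzero $\rho_i$.

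Now expand the condition $\Pi(\rho_1\cdots\rho_k)=j$ in $2^r$ characters. Under any assignment, the unsatisfied fraction of the versions of an equation is within $O(2^{-2r})$ of its value for independent random copies. So the minimum unsatisfied fraction changes by $O(1/m^2)$, while the size grows only polynomially.

### 6.3 Remaining questions

Two boundary cases are left open. For $t=k/2\ge2$ we exclude a PTAS, but not a constant factor approximation. For $t=k-1\ge2$, which includes Steiner triple systems, we give a PTAS but do not know whether running time $g(\varepsilon)\,m^{O(1)}$ is possible.
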